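\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newcommand{\rp}{{\rm RP}}
\newcommand{\score}{{\rm score}}
\newcommand{\ex}{{\rm ex}}
\newcommand{\last}{{\rm last}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}[3]{
\begin{description}
  \item[Name:] #1
  \item[Given:] #2
  \item[Question:] #3
\end{description}}

\begin{document}
\sloppy

\title{A Short Proof of the Trichotomy for Exact Control\\ by Adding Voters under Pure Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An election chair who must add an exact number of voters can face a harder problem than one who only has to respect a limit. Fitzsimmons and Hemaspaandra classified this exact problem for all polynomial-time uniform pure scoring rules, with unweighted voters and with ties counting as wins. Up to finitely many numbers of candidates, it is in \p\ for 0/1/2-approval and 1/2-veto, equivalent to Exact Perfect Bipartite Matching for first-last, and \np-complete for every other rule. Their proof rests on two earlier dichotomy theorems and on a cycle of four reductions for first-last. We give a direct proof that uses none of these. Exactness lets us prescribe the total score vector of the added voters, and then two short reductions cover all of the hard rules. The only results we assume are the \np-completeness of 3-Dimensional Matching and the polynomial-time solvability of weighted $b$-matching. The proof gives many-one reductions where the original theorem has disjunctive truth-table reductions.
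\end{abstract}

\section{Introduction}

A central question in the computational study of elections is which voting rules make it difficult to tamper with the outcome. In control by adding voters, due to Bartholdi, Tovey, and Trick~\cite{BTT92}, a chair tries to make a preferred candidate win by recruiting a limited number of unregistered voters. In the exact variant~\cite{ENR21} the number of recruits is prescribed, as it is when a committee has a fixed number of empty seats.

In their work on conformant manipulation, Fitzsimmons and Hemaspaandra~\cite[Theorem~5]{FH23} proved a trichotomy for the exact variant over all (polynomial-time uniform) pure scoring rules. If the rule ultimately agrees with 0-approval, 1-approval, 2-approval, 1-veto, or 2-veto, the problem is in \p. If it ultimately agrees with first-last, the problem is equivalent to Exact Perfect Bipartite Matching. For every other rule it is \np-complete. Their derivation is brief, but it draws on the dichotomies for control by adding voters~\cite{HHS14} and by deleting voters~\cite{HS16}, both proved by long case analyses, and on a separate study of first-last~\cite{FH22}.

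We show that the exact problem is much easier to classify directly. Suppose that every unregistered voter gives the preferred candidate $p$ the same number of points. Since the number of added voters is fixed, we know both the final score of $p$ and the final average score in advance. If we arrange for these to be equal, then $p$ wins only when all candidates tie. So the inequalities that define winning become equations. For equations it does not matter which of two coefficients is larger, and so approval-like, veto-like, and mixed rules can be treated together.

The proof has the following parts.
\begin{itemize}
\item One reduction handles all rules in which, ultimately, at least three coefficients differ from the most frequent value (Theorem~\ref{t:three}). A second handles all of the remaining hard rules (Theorem~\ref{t:two}).
\item One algorithm handles 1/2-approval and 1/2-veto (Theorem~\ref{t:easy}), and one direct reduction in each direction handles first-last (Theorem~\ref{t:fl}).
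\item A one-paragraph argument shows that no pure scoring rule is missed. This gives the trichotomy, strengthened from disjunctive truth-table (dtt) reductions to many-one reductions (Theorem~\ref{t:main}).
\end{itemize}

\section{Related Proofs}

The hardness results behind the original proof are those of Hemaspaandra, Hemaspaandra, and Schnoor~\cite{HHS14} and Hemaspaandra and Schnoor~\cite{HS16}. The first of these papers treats vectors with $\alpha_4>\alpha_{m-2}$ by choosing between a simulation of 4-approval and a simulation of 3-veto. It then treats the other vectors in several further cases. The second has its own case analysis, which builds on the first. It supplies the rules that are \np-hard for exact adding although they are easy for ordinary adding. For first-last, Fitzsimmons and Hemaspaandra~\cite{FH22} use a cycle of four reductions that passes through Exact Cycle Sum and an exact $b$-matching problem. One of the four is a dtt reduction of Papadimitriou and Yannakakis~\cite{PY82}.

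Several of our ingredients are known, and we reprove them in the form we need. Cyclic shifts of a vote are a standard way to set up scores~\cite{HH07,BD10}, and Betzler and Dorn~\cite{BD10} use a fixed total to force score bounds to be tight. Theorem~\ref{t:three} generalizes the reduction for 3-approval in~\cite[Theorem~4]{FH23}, and it replaces the two simulations in~\cite{HHS14}. Candidates that stand for triples, as in Theorem~\ref{t:two}, also occur in~\cite{HHS14}. The all-or-nothing behavior of these candidates is in the spirit of the hardness proofs for general factors (see~\cite{Cor88}) and for integral flows with multipliers~\cite{Sah74}.

For the easy rules, we follow~\cite{Lin11,FH22} in first maximizing the score of $p$ and then solving a matching problem. Passing to the voters who are left out is a form of the duality in~\cite{HS16}. Finally, encoding a red edge by a path that is one vote longer is taken from the treatment of conformant manipulation in~\cite[Theorem~6]{FH23}.

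\section{Preliminaries}

An election is a pair $(C,V)$, where $C$ is a set of candidates and $V$ is a collection of votes, i.e., of strict linear orders on $C$. Votes are unweighted, are listed one by one, and may repeat.

\subsection{Scoring Rules}

A scoring rule specifies, for each number $m$ of candidates, a vector $\langle\alpha_1,\dots,\alpha_m\rangle$ of rationals with $\alpha_1\ge\dots\ge\alpha_m$. A vote gives $\alpha_i$ points to the candidate in position $i$, and every candidate of maximum total score is a winner. In $j$-approval the first $j$ coefficients are $1$, in $j$-veto the last $j$ are $-1$, and in first-last the first is $1$ and the last is $-1$. The other coefficients of these rules are $0$.

A rule is \emph{pure}~\cite{BD10} if each of its vectors arises from the previous one by inserting a coefficient. As in~\cite{FH23}, this term includes polynomial-time uniformity: the length-$m$ vector is computable in time polynomial in $m$. Two rules are \emph{ultimately equivalent} if there is an $m_0$ such that they choose the same winners whenever $m\ge m_0$. Adding a constant to all coefficients, or multiplying them by a positive constant, does not change the winners.

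We treat a vote $u$ as the vector in $\mathbb{Q}^C$ whose entry $u(c)$ is the number of points it gives to $c$. Every way of distributing the $m$ coefficients among the $m$ candidates comes from some vote. We write $\score_S=\sum_{u\in S}u$ for a collection $S$ of votes, $\one_c$ for the unit vector of candidate $c$, and $\sigma=\alpha_1+\dots+\alpha_m$.

\subsection{Control Actions}

We study the following problem for a fixed scoring rule $f$, and call it \emph{exact control} for short.

\prob{$f$-Exact Control by Adding Voters}%
{Candidates $C$, registered votes $V$, unregistered votes $W$, a candidate $p\in C$, and an integer $\ell\ge0$.}%
{Is $p$ a winner of $(C,V\cup S)$ under $f$ for some subcollection $S\subseteq W$ with $\|S\|=\ell$?}

For pure scoring rules this problem is in \np, since we can guess $S$. Instances with fewer than a constant number $m_0$ of candidates are solvable in polynomial time: there are at most $m_0!$ different votes, and we can try all choices of how many copies of each to add.

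\subsection{Computational Complexity}

All of our reductions are polynomial-time many-one reductions, and so in particular they are dtt reductions. We use three matching problems.

\prob{3-Dimensional Matching (3DM)}%
{Disjoint sets $X=\{x_1,\dots,x_k\}$, $Y=\{y_1,\dots,y_k\}$, and $Z=\{z_1,\dots,z_k\}$ of \emph{elements}, and triples $\M\subseteq X\times Y\times Z$.}%
{Is there a set of $k$ triples in $\M$ that covers every element exactly once?}

\prob{Max-Weight $b$-Matching for Multigraphs}%
{A multigraph with integer edge weights, a capacity $b(v)\in\mathbb{N}$ for each vertex $v$, and a threshold.}%
{Is there a $b$-matching, i.e., a set of edges that meets each $v$ at most $b(v)$ times, whose weight reaches the threshold?}

\prob{Exact Perfect Bipartite Matching (EPBM)}%
{A bipartite graph in which some edges are red, and an integer $k\ge0$.}%
{Is there a perfect matching in which exactly $k$ edges are red?}

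The first problem is \np-complete~\cite{Kar72} and the second is in \p\ (\cite{EJ70}; see also~\cite[Section~7]{Ger95}). These are the only results that we use without proof. The third problem~\cite{PY82} is in \rp~\cite{MVV87}, and a recent preprint of Du~\cite{Du26} announces that it is in \p. Our proofs do not depend on its complexity.

\section{Hardness of Exact Control}

We start by showing that the registered votes can dictate the score vector of the added votes.

\begin{lemma}\label{l:target}
Suppose that every vote in $W$ gives $\pi$ points to $p$. Let $\tau=\score_A-\score_B$ for collections of votes $A$ and $B$, and suppose that $\tau(p)=\ell\pi$ and $\sum_{c\in C}\tau(c)=\ell\sigma$. From $A$ and $B$ we can compute in polynomial time a collection $V$ such that, for every $S\subseteq W$ of size $\ell$,
\[
p \text{ is a winner of } (C,V\cup S) \quad\Longleftrightarrow\quad \score_S=\tau .
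\]
\end{lemma}

\begin{proof}
The $m$ cyclic shifts of a vote together give $\sigma$ points to each candidate. Let $V$ consist of $B$ and, for each vote in $A$, its $m-1$ other cyclic shifts. The score of $c$ in $V\cup S$ is then $\|A\|\sigma+\score_S(c)-\tau(c)$. The vector $\score_S-\tau$ is $0$ at $p$, so $p$ wins if and only if this vector has no positive entry. Its entries sum to $0$, so this happens if and only if it is the zero vector.
\end{proof}

We call $\tau$ the \emph{target}. In a reduction to exact control it now suffices to specify the candidates, $W$, $\ell$, and a target that satisfies the lemma.

For a given rule, let $\ex(m)$ be $m$ minus the largest number of times that a value occurs in the length-$m$ vector. So $\ex(m)$ counts the exceptional coefficients. For large $m$ it is $2$ for first-last, $3$ for 3-approval and 3-veto, and $m-1$ for Borda. With three exceptional coefficients, a single vote can encode a triple.

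\begin{theorem}\label{t:three}
Let $f$ be a pure scoring rule such that, for some $m_0$, we have $\ex(m)\ge3$ for all $m\ge m_0$. Then exact control for $f$ is \np-complete.
\end{theorem}

\begin{proof}
Given an instance of 3DM, let $m=\max(m_0,6k+6)$. The $m$ candidates are $p$, the $3k$ elements, three candidates $d_X$, $d_Y$, $d_Z$, and padding candidates. The \emph{partner} of an element of $X$, $Y$, or $Z$ is $d_X$, $d_Y$, or $d_Z$, respectively.

We first build a vote $w$ in which no element gets the same number of points as its partner. There are three positions whose coefficients each occur at most $m/2$ times in the vector. Indeed, if some value occurs more than $m/2$ times we take three positions that do not have this value, and otherwise we take any three. Put $d_X$, $d_Y$, and $d_Z$ there. Then place the elements one at a time, each in a free position whose coefficient differs from that of its partner. This is possible because at least $m/2\ge3k+3$ positions have such a coefficient and at most $3k+2$ positions are taken. Complete $w$ arbitrarily.

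For an element $c$, let $\delta_c$ be the change in the vector $w$ when $c$ is swapped with its partner. Then $\delta_c$ is nonzero at $c$, and it is zero at $p$ and at all other elements. For $t=(x,y,z)\in X\times Y\times Z$, making the three disjoint swaps gives the vote
\[
u_t=w+\delta_x+\delta_y+\delta_z .
\]
Let $W=\{u_t\mid t\in\M\}$, let $\ell=k$, and let
\[
\tau=\sum_{i=1}^k u_{(x_i,y_i,z_i)}=kw+\sum_{c\in X\cup Y\cup Z}\delta_c .
\]
Lemma~\ref{l:target} applies with $\pi=w(p)$. If $S$ consists of the votes of $k$ triples, and $n_c$ of these triples contain $c$, then $\score_S-\tau=\sum_c(n_c-1)\delta_c$. The entry of this vector at an element $c$ is $(n_c-1)\delta_c(c)$. So $\score_S=\tau$ if and only if every $n_c$ is $1$.
\end{proof}

With two exceptional coefficients we need several votes for each triple, and we tie them together by divisibility. For example, under $\langle2,1,0,\dots,0\rangle$ consider the votes $x>t>\cdots$, $y>t>\cdots$, and $t>z>\cdots$. To give $t$ exactly two points, we must take either the first two votes or only the third. The next proof does the same for all ratios and signs.

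\begin{theorem}\label{t:two}
Let $\lambda$ and $\mu$ be rationals with $|\lambda|>|\mu|>0$. Let $f$ be a pure scoring rule that is ultimately equivalent to the rule whose coefficients are $\lambda$, $\mu$, and $m-2$ zeros, in sorted order. Then exact control for $f$ is \np-complete.
\end{theorem}

\begin{proof}
Write $\mu/\lambda=r/q$ in lowest terms with $q>0$. Then $q$ and $r$ are constants, $q>|r|\ge1$, and $q\mu=r\lambda$. For distinct candidates $c$ and $c'$, let $[c,c']$ be a vote with vector $\lambda\one_c+\mu\one_{c'}$.

Given an instance of 3DM, the candidates are $p$, the elements, the triples in $\M$, and enough padding candidates for the ultimate equivalence to apply. For each $t=(x,y,z)\in\M$, we put the following votes in $W$.
\begin{itemize}
\item The $q$ \emph{in-votes} of $t$: one copy of $[x,t]$ and $q-1$ copies of $[y,t]$.
\item The $|r|$ \emph{out-votes} of $t$, each a copy of $[t,z]$.
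\end{itemize}
Let $S_0$ consist of all out-votes if $r>0$, and let it be empty if $r<0$. Starting from $S_0$, to \emph{switch} $t$ means to add all of its in-votes and to remove (if $r>0$) or add (if $r<0$) all of its out-votes. This changes the number of votes by $q-r$. Since $q\mu=r\lambda$, it changes the score vector by
\begin{equation}\label{e:switch}
[x,t]+(q-1)[y,t]-r[t,z]=\delta_x+\delta_y+\delta_z,
\end{equation}
where $\delta_x=\lambda\one_x$ for $x\in X$, $\delta_y=(q-1)\lambda\one_y$ for $y\in Y$, and $\delta_z=-r\mu\one_z$ for $z\in Z$. Let
\[
\ell=\|S_0\|+k(q-r)
\qquad\text{and}\qquad
\tau=\score_{S_0}+\sum_{c\in X\cup Y\cup Z}\delta_c .
\]
Identity~\eqref{e:switch} holds for each $(x_i,y_i,z_i)$ with $p$ in the place of $t$. Summing over $i$ expresses $\tau$ as a sum and difference of votes whose signed number is $\ell$, so the entries of $\tau$ sum to $\ell\sigma$. Also $\tau(p)=0$. Thus Lemma~\ref{l:target} applies with $\pi=0$.

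Switching the triples of a solution to 3DM gives $\ell$ votes with score vector $\tau$.

Conversely, suppose that $S\subseteq W$ and $\score_S=\tau$. Fix a triple $t$. Let $i$ be the number of its in-votes in $S$, and let $j$ be the number of its out-votes in $S$ minus the number in $S_0$. Only the votes of $t$ affect the score of candidate $t$, and $\tau(t)=\score_{S_0}(t)$. So $i\mu+j\lambda=0$, that is, $ir=-jq$. Since $\gcd(q,r)=1$ and $0\le i\le q$, the pair $(i,j)$ is $(0,0)$ or $(q,-r)$. Hence $S$ arises from $S_0$ by switching a set of triples. If $n_c$ of these contain the element $c$, then $\sum_c(n_c-1)\delta_c=0$. Each $\delta_c$ is a nonzero multiple of $\one_c$, so every $n_c$ is $1$.
\end{proof}

\section{Approval, Veto, and First-Last}

We next consider the five nontrivial rules that the two reductions leave out. We may assume that there are at least three candidates and that $\ell\le\|W\|$. Let $F$ be the largest final score that $p$ can have, i.e., $\score_V(p)$ plus the $\ell$ largest values $u(p)$ with $u\in W$. Let $g(c)=F-\score_V(c)$.

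\begin{lemma}\label{l:max}
For 1/2-approval, 1/2-veto, and first-last, exact control is possible if and only if some $S\subseteq W$ of size $\ell$ satisfies
\begin{equation}\label{e:cap}
\score_S(c)\le g(c)\ \text{ for all } c\in C,\quad\text{with equality for } c=p .
\end{equation}
\end{lemma}

\begin{proof}
Condition~\eqref{e:cap} says that $p$ wins with score $F$. Suppose that $S$ makes $p$ win with a lower score. Then there are $u\in S$ and $v\in W-S$ with $v(p)>u(p)$. Replacing $u$ by $v$ gives $p$ at least one more point. It gives any other candidate at most one more point: a gain of two could occur only under first-last, for a candidate who is last in $u$ and first in $v$, and then $v(p)\le0\le u(p)$. So $p$ still wins, and we repeat until the score of $p$ is $F$.
\end{proof}

\begin{theorem}\label{t:easy}
If $f$ is a pure scoring rule that is ultimately equivalent to 0/1/2-approval or 1/2-veto, then exact control for $f$ is in \p.
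\end{theorem}

\begin{proof}
Instances with few candidates are easy, so we may take $f$ to be one of the named rules. Under 0-approval everyone wins. For the other rules, form a multigraph on $C$ with one edge for each vote in $W$, joining the two candidates that the vote approves (or vetoes). If there is only one such candidate, the edge joins it to a new vertex of capacity $1$.

For approval, $\score_S(c)$ is the degree of $c$ in $S$, and we set $b(c)=g(c)$ and $h=\ell$. For veto, $\score_S(c)-\score_W(c)$ is the degree of $c$ in $W-S$, and we set $b(c)=g(c)-\score_W(c)$ and $h=\|W\|-\ell$. We reject if some capacity is negative. In both cases, \eqref{e:cap} asks for a $b$-matching with exactly $h$ edges, $b(p)$ of which meet $p$.

Since some $\ell$ votes give $p$ the score $F$, we have $b(p)\le h$. So it is enough to ask for \emph{at least} $h$ edges, as surplus edges not meeting $p$ can be dropped. Let $L=\|W\|+1$. Give weight $L+1$ to the edges that meet $p$ and weight $1$ to the rest. A $b$-matching has fewer than $L$ edges, so its weight is at least $L\,b(p)+h$ if and only if it has $b(p)$ edges at $p$ and at least $h$ edges in all. This is an instance of Max-Weight $b$-Matching for Multigraphs.
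\end{proof}

Under first-last, we can think of each unregistered vote as handing out one point whether or not it is added. This turns control into an assignment problem, in which the red edges count the added votes.

\begin{theorem}\label{t:fl}
If $f$ is a pure scoring rule that is ultimately equivalent to first-last, then exact control for $f$ and EPBM are many-one equivalent.
\end{theorem}

\begin{proof}
We first reduce control to EPBM. Instances with few candidates are solved directly and mapped to a fixed positive or negative instance, so assume that the rule is first-last. Given $S\subseteq W$, assign each vote in $S$ to its first candidate and each vote in $W-S$ to its last candidate. Then $c$ is assigned $\score_S(c)+\last(c)$ votes, where $\last(c)$ is the number of votes in $W$ that rank $c$ last. With $b(c)=g(c)+\last(c)$, condition~\eqref{e:cap} says that each $c$ is assigned at most $b(c)$ votes and that $p$ is assigned exactly $b(p)$.

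Build a bipartite graph with $b(c)$ copies of each candidate $c$ on one side. On the other side put the votes in $W$ and $\sum_c b(c)-\|W\|$ filler vertices. (If any of these numbers is negative, then \eqref{e:cap} cannot hold and we output a negative instance.) Since $b(c)\le2\|V\|+2\|W\|$, the graph has polynomial size. Its edges are the following.
\begin{itemize}
\item Each vote has red edges to the copies of its first candidate and nonred edges to the copies of its last candidate.
\item Each filler has nonred edges to the copies of all candidates other than $p$.
\end{itemize}
A matching of all votes to copies extends to a perfect matching if and only if it uses every copy of $p$. So there is a perfect matching with exactly $\ell$ red edges if and only if some $S$ of size $\ell$ satisfies~\eqref{e:cap}, where $S$ is the collection of votes matched by red edges.

For the other direction, take an instance of EPBM that asks for $k$ red edges. We may assume that its sides $\{x_1,\dots,x_n\}$ and $\{y_1,\dots,y_n\}$ have equal size. The candidates are $p$, the vertices, the red edges, and enough padding candidates for $f$ to agree with first-last. Let $[c,c']$ be a vote with $c$ first and $c'$ last. We put the following votes in $W$.
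\begin{itemize}
\item For each nonred edge $x_iy_j$, the vote $[x_i,y_j]$.
\item For each red edge $e=x_iy_j$, the votes $[x_i,e]$ and $[e,y_j]$.
\end{itemize}
Let $\ell=n+k$ and $\tau=\sum_{i=1}^n[x_i,y_i]$. Lemma~\ref{l:target} applies with $\pi=\sigma=0$. At a red edge, the equation $\score_S=\tau$ says that $S$ contains both of its votes or neither, so that $S$ selects a set of edges. At a vertex, it says that exactly one selected edge meets this vertex. So $\score_S=\tau$ if and only if $S$ consists of the votes of a perfect matching. In that case $\|S\|$ is $n$ plus the number of red edges in the matching, and this equals $\ell$ if and only if that number is $k$.
\end{proof}

\section{The Trichotomy}

It remains to check that we have covered every pure scoring rule. This is the only place where we use that consecutive vectors differ by an insertion.

\begin{theorem}[{\cite[Theorem~5]{FH23}, with many-one reductions}]\label{t:main}
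Let $f$ be a (polynomial-time uniform) pure scoring rule. Then $f$-Exact Control by Adding Voters is
\begin{enumerate}
\item in \p, if $f$ is ultimately equivalent to 0-approval, 1-approval, 2-approval, 1-veto, or 2-veto;
\item many-one equivalent to Exact Perfect Bipartite Matching, if $f$ is ultimately equivalent to first-last;
\item \np-complete under many-one reductions otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1 and 2 are Theorems~\ref{t:easy} and~\ref{t:fl}.

For part 3, note that inserting a coefficient raises the largest multiplicity by at most one, so $\ex(m)$ is nondecreasing. If it ever reaches $3$, then Theorem~\ref{t:three} applies. Otherwise it is constant and at most $2$ from some $m_0\ge5$ on. At length $m_0$, some value $\gamma$ occurs at least three times and at most two coefficients differ from it. Inserting a value other than $\gamma$ would increase $\ex$, so every later insertion is $\gamma$. After we subtract $\gamma$, all vectors of length $m\ge m_0$ therefore consist of $m-2$ zeros and the same two rationals $\lambda$ and $\mu$, where $|\lambda|\ge|\mu|\ge0$. If $\mu=0$, then $f$ is ultimately equivalent to 0-approval, 1-approval, or 1-veto. If $|\lambda|=|\mu|>0$, then it is ultimately equivalent to 2-approval, 2-veto, or first-last. These rules are excluded in part 3, so $|\lambda|>|\mu|>0$ and Theorem~\ref{t:two} applies.
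\end{proof}

\section{Conclusion}

The trichotomy for exact control by adding voters does not need the dichotomies for ordinary control. The direct proof also explains where the boundary lies. Three exceptional coefficients encode a triple in one vote, and two exceptional coefficients at different distances from the common value encode a triple by divisibility. For every other nontrivial pure scoring rule, a vote is ultimately an undirected or directed edge, and control is a matching problem.

If the algorithm announced by Du~\cite{Du26} is correct, then first-last joins the polynomial-time cases and Theorem~\ref{t:main} becomes a dichotomy. It would be interesting to know whether prescribed score vectors can also shorten the proofs for ordinary control, or lead to a classification of conformant manipulation, where each available vote may be used any number of times.

\end{document}
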